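# Predictive Monitoring against Shallow Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive monitor observes one execution of a concurrent program and decides whether some causally consistent reordering of it belongs to a language $L$ of erroneous behaviours. Ang and Mathur showed that this is expensive for general regular languages, assuming SETH. They gave a constant-space algorithm for pattern languages, a class suggested by the "small bug depth" hypothesis of concurrency testing.

We show that this link between testing and prediction is general. Every regular language either has polynomial-size hitting families of schedules for each fixed number of threads, or needs exponentially many schedules already on two threads. It is decidable which case holds. We call languages of the first kind *shallow*. They include Alphabetic Pattern Constraints (APCs) and group languages, and are closed under union, concatenation and shuffle.

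Our main theorem gives every shallow regular language an exact one-pass predictive monitor under trace equivalence. Its memory and time per event are independent of the length of the execution and **polynomial in the size of the concurrent alphabet**. The degree depends only on $L$, so the number of threads occurs in no exponent. We also give vector clock monitors for arbitrary causal orders. Their number of clocks is bounded in terms of $L$ and the number of threads, and is $O(d2^d)$ for an APC monomial with $d$ distinguished thread-specific labels.

## 1 Introduction

A concurrent program can pass its tests many times and still fail under one unlucky interleaving. Dynamic analysis has two answers to this. *Controlled testing* runs the program under a chosen family of schedules. *Predictive monitoring* runs it once and reasons about all reorderings that respect the observed dependencies.

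Take a handle that many threads open, close and use. Over an alphabet $A$ of operations, the erroneous runs form the language

$$L_{\sf handle}=A^*\ \mathtt{close}\ (A\setminus\{\mathtt{open}\})^*\ \mathtt{use}\ A^*.$$

Suppose one thread uses the handle and another then closes it, with no dependency between the two events. The observed run is correct, but exchanging these events gives a word of $L_{\sf handle}$. A predictive monitor should report this.

For a regular language and $n$ events, prediction takes time $O(n^\alpha)$, where $\alpha$ is the largest number of pairwise independent labels [5]. Typically $\alpha$ is the number of threads. Ang and Mathur [3] proved that this exponent is optimal under the Strong Exponential Time Hypothesis (SETH). They then gave a constant-space monitor for the *pattern languages* $A^*a_1A^*\cdots a_dA^*$ and their finite unions. They chose this class because of an observation from testing: many bugs depend on the order of only a few events [7, 9].

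Our example falls outside their class, since inserting an `open` can repair a run. It is an *Alphabetic Pattern Constraint* [6], that is, a finite union of *monomials* $A_0^*a_1A_1^*\cdots a_dA_d^*$ with $A_i\subseteq A$. An efficient vector clock algorithm for APCs is left open in [3].

Two broader questions lie behind that one. Does every specification that is easy to test also have a fast predictive monitor? And can the monitor stay small when the event alphabet grows? The second question matters because an event label names a thread and a memory location, while "constant space" allows any dependence on the number of labels.

We answer both for regular specifications. We first determine which of them can be tested with few schedules. The criterion is an exchange property that we call *shallowness*. If it holds, $n^{O(k)}$ schedules suffice on $k$ threads. If it fails, $2^{\Omega(n)}$ are needed on two threads. The criterion is decidable and applies to each language individually (Theorem 3.1).

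We then prove that every shallow regular language $L$ can be predictively monitored over any concurrent alphabet $\Sigma$, in one pass, with

$$O(|\Sigma|^C)\text{ bits of memory and total time }O(n\,|\Sigma|^C),$$

where $C$ depends only on $L$ (Theorems 5.4 and 5.5). Thus subexponential testability on two threads already implies linear-time prediction, with polynomial overhead, on any number of threads. The proof shows that a suitably chosen violating schedule is almost greedy, and that the monitor needs only polynomially many states to follow all almost greedy schedules.

A second algorithm uses vector clocks and handles arbitrary causal orders, including those of message-passing programs. Its general bound is doubly exponential in $k$. For an APC monomial with $d$ distinguished thread-specific labels, it takes $O(2^dd^2k)$ operations per timestamped event (Theorem 5.10). This answers the question of [3].

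Section 2 fixes notation. Section 3 proves the testing dichotomy, and Section 4 describes the class of shallow languages. Section 5 presents the monitors. Sections 6 and 7 cover related work and open questions, and the appendices contain the remaining proofs.

## 2 Preliminaries

**Executions.** Fix a finite alphabet $A$ and a regular language $L\subseteq A^*$. An *execution* is a sequence $\sigma=e_1\cdots e_n$ of distinct events. It comes with a letter $\lambda(e)\in A$ for each event and a partial order $\le$, the *causal order*, of which $\sigma$ is a linearization. An *$a$-event* is an event with letter $a$. The words "earlier" and "later" refer to $\sigma$, and "below" refers to $\le$. The execution has *$k$ threads* if its events are partitioned into $k$ chains.

**Schedules and Witnesses.** A *schedule* is a linearization of $\le$. A *witness* is a schedule $\rho$ with $\lambda(\rho)\in L$. A *factor* of a schedule is a contiguous subsequence.

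**Predictive Trace Monitoring.** A *concurrent alphabet* is a finite set $\Sigma$ of *labels* with a reflexive, symmetric dependence relation $D$. In this setting each event has a label. The causal order is generated by the pairs $(e,f)$ such that $e$ is earlier than $f$ and their labels are dependent. Schedules are then the Mazurkiewicz-equivalent reorderings of $\sigma$. Events with the same label form a chain.

Letters are obtained from labels by a map $\lambda:\Sigma\to A$, which may for instance forget the thread. The *predictive trace monitoring problem* for $L$ receives $(\Sigma,D,\lambda)$, reads $\sigma$ as a stream of labels, and asks whether a witness exists. The setting of [3] is the case where $\lambda$ is the identity. We treat $L$ as fixed, but not $\Sigma$.

**Monoids.** Let $h:A^*\to M$ be the syntactic morphism of $L$. Then $M$ is finite, and $w\in L$ if and only if $h(w)\in h(L)$. Fix $p\ge1$ such that $x^{2p}=x^p$ for all $x\in M$.

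## 3 Hitting Families and Shallow Languages

A black-box tester knows the causal order but not the effect of each event. We model it by extending the hitting families of Chistikov, Majumdar and Niksic [9].

**Definition 1 (Hitting Family).** A family of linearizations of a finite partial order $P$ is *$L$-hitting* if it contains a witness for every assignment $\lambda:P\to A$ that has one.

Suppose $L$ is a pattern language with $d$ distinct letters and $A$ has a further letter. Then the $L$-hitting families are exactly the $d$-hitting families of [9].

**Definition 2 (Shallow Language).** A *marking* of a word is a set of pairwise disjoint pairs of adjacent positions, called *marks*. For $r\ge1$, the language $L$ is *$r$-shallow* if, for every $w\in L$ and every marking of $w$ with $r$ marks, swapping the letters in some nonempty set of the marks gives a word of $L$. It is *shallow* if it is $r$-shallow for some $r$.

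An $r$-shallow language is also $(r+1)$-shallow. A pattern language with $d$ letters is $(d+1)$-shallow, because some mark avoids a fixed occurrence of the pattern. The language $(ab)^*$ is not shallow, as one sees by marking every factor $ab$.

**Theorem 3.1 (Dichotomy).** *Let $L$ be regular.*

1. *If $L$ is $r$-shallow, every partial order with $n$ events and $k$ threads has an $L$-hitting family of size at most $(n+1)^{(2r-2)k}$.*
2. *If $L$ is not shallow, there is $\varepsilon>0$ such that, for infinitely many $n$, some partial order with $n$ events and two threads has no $L$-hitting family smaller than $2^{\varepsilon n}$.*
3. *Given a deterministic automaton for $L$ with $q$ states, shallowness is decidable in polynomial space. If $L$ is shallow, it is $q2^q$-shallow.*

### 3.1 Testing with Slicings

A *$K$-slicing* is a map $c$ from events to $\{1,\dots,K\}$ such that $e\le f$ implies $c(e)\le c(f)$. Its $i$th *slice* is $c^{-1}(i)$. The schedule $\sigma_c$ lists the slices in increasing order, each in the order of $\sigma$. These schedules are the partial order analogue of the sliced reorderings of Farzan and Mathur [12].

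For a schedule $\rho$, let $\mathrm{inv}_\rho(e)$ be the number of events that precede $e$ in $\sigma$ and follow it in $\rho$. The *cost* of $\rho$ is the vector

$$\big(\mathrm{inv}_\rho(e_n),\ \mathrm{inv}_\rho(e_{n-1}),\ \dots,\ \mathrm{inv}_\rho(e_1)\big).$$

Costs are compared lexicographically. An improvement at one event therefore outweighs any disorder among earlier events.

**Lemma 3.2.** *If $L$ is $r$-shallow, every witness of least cost equals $\sigma_c$ for some $(2r-1)$-slicing $c$.*

*Proof.* Let $\rho$ be such a witness. A *descent* is a pair of neighbours in $\rho$ that $\sigma$ orders the other way. The two events are incomparable. Swapping them gives a schedule, lowers one entry of the cost, and changes no other entry.

If $\rho$ had $2r-1$ descents, it would have $r$ disjoint ones. Shallowness would then give a cheaper witness. So cutting $\rho$ at its descents leaves at most $2r-1$ factors, each ordered as in $\sigma$. Take these as the slices. ∎

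### 3.2 Hardness of Testing the Other Languages

*Proof of Theorem 3.1.* For (1), fix any linearization $\sigma$. By Lemma 3.2, the schedules $\sigma_c$ of all $(2r-1)$-slicings form an $L$-hitting family. A slicing is determined by the number of events with $c(e)\le i$ in each thread, for $1\le i\le 2r-2$. This gives the bound.

For (2) and (3), write marked words over the alphabet $A\cup(A\times A)$. Call a marked word *rigid* if the underlying word is in $L$ and every nonempty set of swaps takes it out of $L$. Then $L$ is $r$-shallow exactly when no rigid word has $r$ marks.

Rigid words are recognized by a deterministic automaton with $q2^q$ states $(s,S)$. Here $s$ is the state of the given automaton after no swaps, and $S$ is the set of its states after at least one swap. The transitions are

$$(s,S)\xrightarrow{a}(sa,\,Sa),\qquad (s,S)\xrightarrow{(a,b)}(sab,\ Sab\cup Sba\cup\{sba\}).$$

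Initially $S$ is empty. A state accepts if $s$ is final and $S$ contains no final state.

If some rigid word has $q2^q$ marks, its run has a cycle containing a mark. We obtain rigid words $xy^mz$ for all $m$, where $y$ contains a mark, and so $L$ is not shallow. Hence $L$ is either $q2^q$-shallow or has such a cycle on an accepting run. The cycle can be searched for in polynomial space. This proves (3).

Finally, suppose $L$ is not shallow, and turn $xy^mz$ into a partial order. Each unmarked letter becomes a level with one event. Each mark becomes a level with two incomparable events. The levels are totally ordered. This order has two threads, $O(m)$ events, and at least $2^m$ linearizations.

Given a linearization $\theta$, assign letters so that $\theta$ spells the word underlying $xy^mz$. Every other linearization spells this word with a nonempty set of marks swapped. By rigidity, $\theta$ is the only witness. An $L$-hitting family must therefore contain every linearization. ∎

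## 4 Properties of Shallow Languages

Shallow languages go well beyond patterns. Recall that **DS** is the class of finite monoids whose regular $\mathcal D$-classes are subsemigroups [1]. It contains all finite groups.

**Theorem 4.1.** *The shallow regular languages include all finite languages, all commutative regular languages, and all languages whose syntactic monoid is in* **DS**. *They are closed under finite union, concatenation and shuffle. In particular, they include all APCs. They are not closed under complement.*

The proof is in Appendix A. A shallow specification can thus combine ordering, adjacency, absence of events and modular counting. Examples are $L_{\sf handle}$, the race language $A^*abA^*$, and "an odd number of `toggle` events occurs between some `begin` and some later `end`". A shuffle with $c^*$ adds a new letter $c$ for events that the specification ignores.

**Example 4.2.** Testing can remain expensive when there are many threads. Take the shallow language $a^*b^*$ and $k$ independent threads of length $m$. For each of the $(m+1)^k$ downward-closed sets, put $a$ on the set and $b$ elsewhere. A witness must have that set as a prefix, and a schedule has only $km+1$ prefixes. Every hitting family thus has at least $(m+1)^k/(km+1)$ members. To remove $k$ from the exponent, a monitor must do more than simulate a tester.

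## 5 Predictive Monitoring against Shallow Languages

Throughout this section $L$ is regular and $r$-shallow. Put

$$K=2r-1,\qquad N=2prK.$$

Slicings are $K$-slicings unless stated otherwise. Proofs are in Appendix B.

### 5.1 Overview of the Algorithm

By Lemma 3.2, it suffices to search over slicings. The *value* of a slicing is the tuple $(v_1,\dots,v_K)\in M^K$, where $v_i$ is the image under $h$ of the word spelled by slice $i$. The schedule $\sigma_c$ is a witness exactly when $v_1\cdots v_K\in h(L)$.

To extend a slicing by a new event, we only need its *frontier*. This maps each label to the slice of the last event with that label, or to $1$ if there is none. Tracking all pairs of a value and a frontier gives a finite-state monitor. However, $k$ independent threads already produce $K^k$ frontiers.

We avoid this in two steps. Section 5.2 shows that a witness of least cost comes from a restricted kind of slicing, which we call *tame*. Section 5.3 shows that the tame slicings of any one execution have polynomially many frontiers. Section 5.4 tracks them in one pass.

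### 5.2 Tame Witnesses

Given a slicing $c$, the *floor* of an event $e$ is the first slice that its predecessors allow:

$$m(e)=\max\big(\{1\}\cup\{c(f): f<e\}\big).$$

The event *skips* slice $i$ if $m(e)\le i<c(e)$. For each slice $i$ and letter $a$, we use the following notions.

- $E(i,a)$ is the set of the $N$ earliest $a$-events that skip $i$, or all of them if there are fewer.
- The pair $(i,a)$ is *closed at* $e$ if $|E(i,a)|=N$ and $e$ is later than all of $E(i,a)$.
- $T(i,a)$ is the set of $a$-events in slice $i$ at which $(i,a)$ is closed.

**Definition 3 (Tame Slicing).** A slicing is *tame* if no set $T(i,a)$ contains an antichain of size $N$.

In a tame slicing, a slice first takes every available $a$-event, with at most $N$ exceptions. After the last exception, the $a$-events it takes lie on fewer than $N$ chains, by Dilworth's theorem. Neither bound depends on the number of threads.

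The next lemma turns the local swaps of Definition 2 into larger rearrangements.

**Lemma 5.1 (Gathering).** *Let $z_1,\dots,z_r$ be disjoint factors of a witness, and let $X_t$ be an antichain of events of $z_t$ for each $t$. By permuting events only inside these factors, one can obtain a witness in which the events of some $X_t$ are consecutive.*

**Theorem 5.2 (Tame Witnesses).** *Every execution that has a witness has one of the form $\sigma_c$ with $c$ tame. This holds for arbitrary causal orders.*

If tameness fails, gathering creates a block $a^p$ in slice $i$ and a block $a^{2p}$ of events that skipped it. Moving $p$ events from the second block to the first preserves membership in $L$. Gathering may create many inversions, but the move removes inversions at a later event, so the cost falls.

### 5.3 Counting Frontiers

**Lemma 5.3.** *Let $\sigma$ be an execution over a concurrent alphabet with $s$ labels. Its tame slicings have at most $(4s^{K+1}+1)^{2NK|A|}$ distinct frontiers.*

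A tame slicing is determined by boundedly many events: the members of the sets $E(i,a)$ and the maximal elements of the sets $T(i,a)$. This alone would give a bound polynomial in $n$. To remove $n$, we show that the frontier depends only on how these events compare with a fixed set of at most $s^K$ events.

### 5.4 Algorithm for Predictive Monitoring against Shallow Languages

We enforce tameness by guessing a partition of each $T(i,a)$ into $N-1$ chains. Following [3], we represent an event $e$ by its *after set*, the set of labels of the events $f\ge e$ read so far.

A *configuration* consists of:

- a value $(v_1,\dots,v_K)$ and a frontier `front`;
- for each pair $(i,a)$, a counter `cnt(i,a)` holding $|E(i,a)|$;
- for each pair $(i,a)$, a list of $N-1$ registers, each empty or holding the after set of the last event of one chain.

**Algorithm 1.**

```
Conf := { all v_i = 1_M, front = 1, cnt = 0, all registers empty }
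for each event of σ, with label b and letter a = λ(b):
    Next := ∅
    for each configuration in Conf:
        add b to every register containing a label dependent on b
        m := max { front(b') : (b',b) ∈ D }
        for j = m, ..., K, working on a fresh copy:
            v_j := v_j · h(a);   front(b) := j
            for i = m, ..., j-1:   cnt(i,a) := min(N, cnt(i,a) + 1)
            if cnt(j,a) < N:
                insert the copy into Next
            else for each register R of (j,a) that is empty or contains b:
                insert the copy, with R replaced by {b}, into Next
    Conf := Next, with duplicates removed
answer YES iff some configuration in Conf has v_1 ··· v_K ∈ h(L)
```

**Theorem 5.4 (Correctness).** *For shallow regular $L$, Algorithm 1 answers YES if and only if $\sigma$ has a witness.*

**Theorem 5.5 (Complexity).** *There is a constant $C$, depending only on $L$, such that Algorithm 1 uses $O(|\Sigma|^C)$ bits of memory and $O(|\Sigma|^C)$ time per event.*

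Every finite partial order is the causal order of a trace: give each event its own label and let $D$ be comparability. With Theorem 3.1, this gives the following summary.

**Corollary 5.6.** *Let $L$ be regular, and suppose that two-thread partial orders with $n$ events have $L$-hitting families of size $2^{o(n)}$. Then predictive trace monitoring against $L$ is solvable in one pass, in time $O(n|\Sigma|^C)$ and space $O(|\Sigma|^C)$, with $C$ depending only on $L$. Moreover, one can decide in polynomial time whether an arbitrary $A$-labelled partial order has a linearization in $L$.*

Under the Exponential Time Hypothesis (ETH), the degree in the time bound has to depend on $L$.

**Proposition 5.7.** *Assume ETH. There is no constant $C$ such that, for every pattern language, predictive trace monitoring is solvable in time $O(n|\Sigma|^C)$ when $(\Sigma,D,\lambda)$ is part of the input.*

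This is consistent with [3], where each letter of a pattern stands for a single label.

### 5.5 Vector Clock Algorithm

We now allow any causal order on $k$ threads. Each event $f$ arrives with its thread, its letter, and its *timestamp*, which counts the events $e\le f$ in each thread.

A slicing $c$ is stored as its value together with $K-1$ vector clocks. The clock $I_i$ counts the events with $c(e)\le i$ in each thread. Let $f$ be a new event of thread $t$, and let $V$ be its timestamp with the $t$-entry reduced by one. Then $f$ may enter slice $j$ exactly when $j=K$ or $V\le I_j$ componentwise. Placing it there increments $I_i(t)$ for all $i\ge j$.

Order slicings pointwise, so that $c\le c'$ exactly when $I_i\ge I'_i$ for all $i$. Call a slicing *minimal* if no smaller slicing has the same value. At each event, the algorithm forms all extensions of its stored slicings. It discards an extension whenever a smaller one has the same value. It accepts by the same test as Algorithm 1.

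**Lemma 5.8.** *Put $\Delta=k(K-1)$ and $S=(\Delta^2+1)\,|M|^{K(2\Delta+1)}$. An execution with $k$ threads has at most $S^{2^\Delta}$ minimal slicings of each value.*

**Theorem 5.9.** *For shallow regular $L$, this algorithm decides in one pass whether a timestamped execution with $k$ threads has a witness. The number of clocks and the number of arithmetic operations per event are bounded in terms of $L$ and $k$ alone.*

This bound does not depend on the number of memory locations, locks or pending messages. For APCs it can be made much smaller.

**Theorem 5.10.** *Let $L=\Sigma_0^*b_1\Sigma_1^*\cdots b_d\Sigma_d^*$, with $d\ge1$, be a monomial over event labels, where each $b_j$ belongs to a single thread. On timestamped executions with $k$ threads, $L$ can be predictively monitored with $O(d2^d)$ vector clocks and $O(2^dd^2k)$ operations per event. Arithmetic and membership tests for the sets $\Sigma_j$ count as single operations.*

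An APC is handled by monitoring its monomials side by side.

## 6 Related Work

The closest work is that of Ang and Mathur [3]. We take from it the problem, the motivation from bug depth, and the use of after sets. Our minimal slicings generalize its maximum admissible tuples. Their later work [4] enlarges the space of reorderings, which is a separate direction.

Farzan and Mathur [12] introduced sliced reorderings under reads-from equivalence. For a fixed alphabet and a fixed number of slices, they obtain a constant-space monitor for every regular specification. The idea of tracking slices in a streaming automaton is theirs. For reorderings that respect a partial order, Section 3 identifies the regular specifications for which boundedly many slices lose nothing. Tameness then makes the dependence on the alphabet polynomial.

Regularity of trace closures has a long history. Ochmański [17] characterized recognizable trace languages, and Hashiguchi [14] gave a sufficient condition based on bounded alternation. Sakarovitch [18] showed that regularity of the closure is undecidable in general. APCs are closed under partial commutation [6, 13]. Cano, Guaiana and Pin [8] treated polynomials of group languages under restrictions on the independence relation. These results concern the existence of a finite automaton, whereas Theorem 5.5 bounds the memory polynomially over all concurrent alphabets.

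Amarilli and Paperman [2] study linearizations of arbitrary labelled partial orders. They prove NP-hardness for $(ab)^*$. Their NL upper bounds include APCs, and group languages on disjoint unions of chains. They also use the alternative between a large antichain and a small chain cover, which Definition 3 applies to each slice and letter.

Hitting families come from [9], and related bounded testing strategies appear in [7, 11]. Definition 2 resembles block pumping [10], with swaps in place of pumping. The iterated last events in the proof of Lemma 5.3 resemble the information kept by gossip automata [16].

## 7 Conclusions

A regular specification can be tested with polynomially many schedules for each fixed number of threads exactly when it is shallow. Every such specification has a linear-time predictive trace monitor whose overhead is polynomial in the size of the alphabet.

The dichotomy concerns testing. We do not claim that every non-shallow language is hard to monitor. Our general degree bound is large, and the algorithms have not been implemented. It remains open whether the vector clock algorithm can be made polynomial in the number of threads for every shallow regular language.

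## References

1. J. Almeida. *Finite Semigroups and Universal Algebra.* World Scientific, 1994.
2. A. Amarilli and C. Paperman. Topological sorting with regular constraints. ICALP 2018.
3. Z. Ang and U. Mathur. Predictive monitoring against pattern regular languages. POPL 2024.
4. Z. Ang and U. Mathur. Predictive monitoring with strong trace prefixes. CAV 2024.
5. A. Bertoni, G. Mauri and N. Sabadini. Membership problems for regular and context-free trace languages. *Inf. Comput.* 82, 1989.
6. A. Bouajjani, A. Muscholl and T. Touili. Permutation rewriting and algorithmic verification. LICS 2001.
7. S. Burckhardt, P. Kothari, M. Musuvathi and S. Nagarakatte. A randomized scheduler with probabilistic guarantees of finding bugs. ASPLOS 2010.
8. A. Cano, G. Guaiana and J.-É. Pin. Regular languages and partial commutations. *Inf. Comput.* 230, 2013.
9. D. Chistikov, R. Majumdar and F. Niksic. Hitting families of schedules for asynchronous programs. CAV 2016.
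10. A. Ehrenfeucht, R. Parikh and G. Rozenberg. Pumping lemmas for regular sets. *SIAM J. Comput.* 10, 1981.
11. M. Emmi, S. Qadeer and Z. Rakamarić. Delay-bounded scheduling. POPL 2011.
12. A. Farzan and U. Mathur. Parametrizing reads-from equivalence for predictive monitoring. arXiv:2604.06533, 2026.
13. G. Guaiana, A. Restivo and S. Salemi. On the trace product and some families of languages closed under partial commutations. *J. Autom. Lang. Comb.* 9, 2004.
14. K. Hashiguchi. Recognizable closures and submonoids of free partially commutative monoids. *Theor. Comput. Sci.* 86, 1991.
15. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
16. M. Mukund and M. Sohoni. Keeping track of the latest gossip in a distributed system. *Distrib. Comput.* 10, 1997.
17. E. Ochmański. Regular behaviour of concurrent systems. *Bull. EATCS* 27, 1985.
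18. J. Sakarovitch. The "last" decision problem for rational trace languages. LATIN 1992.

## A Proofs from Section 4

*Proof of Theorem 4.1.* A finite language is vacuously $r$-shallow for large $r$. A commutative language is $1$-shallow. For the closure properties, let $L_1$ be $r_1$-shallow and $L_2$ be $r_2$-shallow.

**Union.** The union is $\max(r_1,r_2)$-shallow.

**Concatenation.** Take $r_1+r_2$ marks in $w_1w_2$, with $w_i\in L_i$. At most one crosses the boundary, so some $w_i$ contains $r_i$ of them. Apply shallowness inside that word. Since letters and languages $B^*$ are shallow, all APCs are shallow.

**Shuffle.** Take $r_1+r_2$ marks in a shuffle of $w_1\in L_1$ and $w_2\in L_2$. If a mark has one position from each word, swapping it gives another shuffle of the same words. Otherwise some $w_i$ contains $r_i$ marks, and we apply shallowness there.

**Complement.** Over $A=\{a,b\}$, the language $(ab)^*$ is not shallow. Its complement is the APC $bA^*\cup A^*a\cup A^*aaA^*\cup A^*bbA^*$.

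**The class DS.** We use a standard property of a monoid $M$ in **DS** [1, Section 8.1]. If $e=h(x)$ is idempotent and every letter of $y$ occurs in $x$, then $(e\,h(y)\,e)^p=e$.

Cut a word with $r$ marks into blocks $w_1\cdots w_r$, each containing one mark. Let $w_i'$ be $w_i$ with its mark swapped. Colour each pair $1\le i<j\le r+1$ by

$$\big(h(w_i\cdots w_{j-1}),\ h(w_i'w_{i+1}\cdots w_{j-1})\big).$$

If $r$ is large in terms of $M$, Ramsey's theorem gives $3p+1$ indices whose pairs all have one colour $(e,s)$. They delimit $3p$ consecutive segments. Two consecutive segments together also have image $e$, so $e^2=e$.

Swap the first mark in segments $2,5,\dots,3p-1$. The product of the segments changes from $e$ to $(ese)^p$. This equals $e$, because a swap does not change the set of letters in a segment. The image of the whole word is therefore unchanged. ∎

## B Proofs from Section 5

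### B.1 Proofs from Section 5.2

*Proof of Lemma 5.1.* Define a target order for $z_t$. It lists first the events strictly below some member of $X_t$, then $X_t$, then the rest, keeping the old order inside each group. Since $X_t$ is an antichain, the target respects $\le$.

Suppose that no factor is in its target order. Then each factor contains two neighbours that its target orders the other way, and these two events are incomparable. We thus have $r$ disjoint marks. By shallowness, swapping some nonempty subset of them gives another witness.

This step decreases the total number of pairs that disagree with the targets. Repeating it, we reach a witness in which some factor is in its target order. ∎

*Proof of Theorem 5.2.* Let $\rho$ be a witness of least cost. By Lemma 3.2, $\rho=\sigma_c$ for a slicing $c$. Suppose that some $T(i,a)$ contains an antichain $X$ of size $N$. Let $x$ be its latest member.

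**Choosing the factors.** The set $E(i,a)$ has $N=2prK$ members, all earlier than every member of $X$. Some $2pr$ of them lie in one slice $j>i$. Call this set $Y$. Every strict predecessor of a member of $Y$ lies in a slice at most $i$, so $Y$ is an antichain.

Split $Y$, in the order of $\sigma$, into $r$ groups of size $2p$. Since $N>pr$, we can likewise split the $pr$ earliest members of $X$ into $r$ groups of size $p$, none containing $x$. For each group, take the shortest factor of $\rho$ containing it.

These $2r$ factors are disjoint. Those for $X$ lie in slice $i$, before $x$. Those for $Y$ lie in slice $j$. Each slice is ordered as in $\sigma$, so every event in these factors is earlier than $x$.

**The exchange.** Apply Lemma 5.1 to the factors for $X$, and then to those for $Y$. This gives a witness

$$\rho'=u\,X'\,v\,Y_1Y_2\,w,$$

where $X'$ consists of $p$ events of $X$, each of $Y_1,Y_2$ consists of $p$ events of $Y$, and $x$ occurs in $v$. Put

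$$\rho''=u\,X'\,Y_1\,v\,Y_2\,w.$$

Let $f$ be a strict predecessor of a member of $Y_1$. Then $c(f)\le i$, and $f$ is earlier than all of $X$. So $f$ precedes all the chosen factors in $\rho$, and hence lies in $u$. It follows that $\rho''$ is a schedule.

All events of $X'$, $Y_1$ and $Y_2$ have letter $a$. Since $h(a^p)=h(a^{2p})$, we get $h(\lambda(\rho''))=h(\lambda(\rho'))$. Thus $\rho''$ is a witness.

**The cost.** Let $e$ be $x$ or any later event. It lies in none of the permuted factors. From $\rho$ to $\rho''$, its order relative to other events changes only when members of $Y_1$ move from after $e$ to before $e$. Hence $\mathrm{inv}_{\rho''}(e)\le\mathrm{inv}_\rho(e)$.

For $e=x$, the count falls by $p$. So $\rho''$ has smaller cost than $\rho$, a contradiction. ∎

### B.2 Proofs from Section 5.3

*Proof of Lemma 5.3.* For an event $z$ and a label $b$, let $\mathrm{last}_b(z)$ be the greatest event $y\le z$ with label $b$, if one exists. Let $Z_K$ consist of the last event of each label occurring in $\sigma$. For $1\le i<K$, put

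$$Z_i=\{\mathrm{last}_b(z): z\in Z_{i+1},\ b\in\Sigma\}.$$

Then $Z_K\subseteq\dots\subseteq Z_1$ and $|Z_1|\le s^K$. These sets do not depend on any slicing.

**Types and profiles.** The *type* of an event $x$ is the triple of sets

$$\{z\in Z_1:x\le z\},\qquad \{z\in Z_1:z\le x\},\qquad \{z\in Z_1: z\text{ is later than }x\}.$$

As $x$ moves along the chain of events with one label, each set changes monotonically. So each label contributes at most $3s^K+1$ types, and there are at most $4s^{K+1}$ in all.

The *profile* of a tame slicing contains two lists for each pair $(i,a)$. The first gives the types of the members of $E(i,a)$. The second gives the types of the maximal elements of $T(i,a)$. Both have length at most $N$, the second by tameness. There are therefore at most $(4s^{K+1}+1)^{2NK|A|}$ profiles. It remains to show that the profile determines the frontier.

**Claim.** Let $1\le i<K$ and $z\in Z_{i+1}$. Then $c(z)>i$ if and only if one of the following holds.

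- (a) For some letter $a$, some $x\in E(i,a)$ satisfies $x\le z$.
- (b) There is $y\in Z_i$ with $y\le z$ and $c(y)\ge i$ such that, for $a=\lambda(y)$, the pair $(i,a)$ is closed at $y$ and no maximal element $x$ of $T(i,a)$ satisfies $y\le x$.

If (a) holds, then $c(z)\ge c(x)>i$. Suppose (b) holds. If $c(y)=i$, then $y\in T(i,a)$, so $y\le x$ for some maximal element $x$ of that set. This is excluded, and hence $c(z)\ge c(y)>i$.

Conversely, suppose $c(z)>i$. Choose $y_0$ minimal among the events $y_0\le z$ with $c(y_0)>i$. Then $y_0$ skips $i$. Let $a$ be its letter and $b$ its label. If $y_0\in E(i,a)$, then (a) holds.

Otherwise $(i,a)$ is closed at $y_0$. Put $y=\mathrm{last}_b(z)\in Z_i$. This is an $a$-event with $y_0\le y$. So $(i,a)$ is closed at $y$, and $c(y)>i$. In particular, $y$ is below no event of slice $i$. Thus (b) holds, which proves the claim.

**Induction.** Put $F_i=\{z\in Z_i:c(z)\ge i\}$. We have $F_1=Z_1$. By the claim, $F_i$ and the profile determine $F_{i+1}$. So the profile determines every $F_i$. It therefore determines $c$ on $Z_K$, and hence the frontier. ∎

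### B.3 Proofs from Section 5.4

*Proof of Theorem 5.4.* An *annotated slicing* is a slicing together with a partition of each $T(i,a)$ into $N-1$ numbered, possibly empty chains. By Dilworth's theorem, a slicing has an annotation exactly when it is tame.

We show by induction that, after a prefix $\pi$, the set `Conf` consists exactly of the configurations of the annotated slicings of $\pi$. This is clear for the empty prefix.

Let the next event $f$ have label $b$ and letter $a$. An event $e$ of $\pi$ satisfies $e<f$ exactly when $e\le g$ for some event $g$ of $\pi$ whose label is dependent on $b$. We may take $g$ to be the last event with its label. This has two consequences.

- The number $m$ computed by the algorithm is the floor of $f$.
- The register update produces the correct after sets. Since $D$ is reflexive, the updated after set of $e$ contains $b$ exactly when $e<f$.

Whether an event skips a slice, or belongs to a set $T(i,a)$, does not depend on later events. So the annotated slicings of $\pi f$ are obtained from those of $\pi$ as follows. We choose a slice $j\ge m$ for $f$. If $|E(j,a)|=N$, we also append $f$ to a chain of $T(j,a)$ that is empty or ends below $f$. These are exactly the choices made by the algorithm, and it updates the value, frontier and counters accordingly.

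The algorithm therefore answers YES exactly when $\sigma_c$ is a witness for some tame $c$. By Theorem 5.2, this is equivalent to the existence of a witness. ∎

*Proof of Theorem 5.5.* Let $s=|\Sigma|$ and fix a prefix of $\sigma$. The after sets of the events with one label form a chain of nonempty subsets of $\Sigma$. So the prefix has at most $s^2$ distinct after sets. By the invariant above and Lemma 5.3, the size of `Conf` is at most

$$|M|^K\,(N+1)^{K|A|}\,(s^2+1)^{NK|A|}\,(4s^{K+1}+1)^{2NK|A|}.$$

This is polynomial in $s$, with degree and coefficients depending only on $L$. Each configuration takes $O(s)$ bits and has at most $KN$ successors. Computing these and removing duplicates takes time and space polynomial in $s$. ∎

*Proof of Proposition 5.7.* Under ETH, there is $\delta>0$ such that 3-colouring on $m$ vertices cannot be solved in time $O(2^{\delta m})$ [15]. Fix $d\ge2$ and split the vertices of a graph into $d$ groups of nearly equal size.

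Create an event with letter $a_i$ for every proper 3-colouring of group $i$. For $i<j$, create an event with letter $b_{ij}$ for every proper 3-colouring of the union of groups $i$ and $j$. Put an $a_i$-event or $a_j$-event below a $b_{ij}$-event exactly when their colourings disagree. There are no other strict relations. Let $L_d$ be the pattern language that lists all the $b_{ij}$ and then $a_1,\dots,a_d$.

In an occurrence of this pattern in a schedule, each chosen $a_i$-event follows all chosen $b$-events, so it is below none of them. The chosen colourings therefore agree and give a proper colouring of the graph. Conversely, the restrictions of a proper colouring form an antichain, which can be scheduled in any order.

Give each event its own label. Then $n=|\Sigma|=O(3^{2m/d})$. A monitor running in time $O(n|\Sigma|^C)$ would solve 3-colouring in time $3^{2(C+2)m/d}\,m^{O(1)}$, including the construction. For large $d$, this contradicts ETH. ∎

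### B.4 Proofs from Section 5.5

*Proof of Lemma 5.8.* Describe a slicing by $\Delta$ coordinates $x(t,i)$, for threads $t$ and $1\le i<K$. The coordinate $x(t,i)$ is the position in $\sigma$ of the first event of thread $t$ with $c>i$, or $n+1$ if there is none. An event of thread $t$ at position $q$ has $c>i$ exactly when $x(t,i)\le q$.

Suppose there are more than $S^{2^\Delta}$ minimal slicings of one value. Apply the Erdős–Szekeres theorem once for each coordinate. This gives a sequence of more than $S$ distinct slicings along which every coordinate is monotone. Classify each coordinate as *rising* or *falling*, counting constant ones as rising.

For a rising $x$ and a falling $y$, the truth of $x\le y$ changes at most once along the sequence. So there is a contiguous subsequence of length greater than $|M|^{K(2\Delta+1)}$ on which none of these comparisons changes. Restrict to it.

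The *range* of a coordinate is the interval $[\min x,\max x)$. A rising range and a falling range are disjoint. Indeed, if $x\le y$ throughout, the last slicing gives $\max x\le\min y$. Otherwise the first slicing gives $\min x>\max y$.

The endpoints of the ranges cut $\sigma$ into at most $2\Delta+1$ intervals. Each interval avoids all rising ranges or all falling ranges. On each interval, the sequence of slicings is therefore pointwise monotone.

By the pigeonhole principle, two distinct slicings $c,c'$ in the sequence have the same value on every interval. Their pointwise minimum is a slicing, and on each interval it agrees with $c$ or with $c'$. So it has the same total value as both. Minimality forces $c=\min(c,c')=c'$, a contradiction. ∎

*Proof of Theorem 5.9.* Let $c$ be a minimal slicing of $\pi f$. Its restriction to $\pi$ is minimal. Otherwise, extend a smaller slicing of $\pi$ with the same value by placing $f$ in slice $c(f)$. The result is a slicing smaller than $c$ with the same value.

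By induction, all minimal slicings of $\pi f$ are thus among the extensions formed. Every other extension lies above a minimal one of the same value and is discarded. So the algorithm stores exactly the minimal slicings, and these realize every attainable value. Correctness follows from Lemma 3.2, and the resource bounds from Lemma 5.8. ∎

*Proof of Theorem 5.10.* Use $2d+1$ slices. Call a slicing *legal* if each slice $2j+1$ has only labels from $\Sigma_j$, and each slice $2j$ is empty or consists of one event labelled $b_j$. Its *key* is the set of $j$ for which slice $2j$ is nonempty. A witness exists exactly when some legal slicing has key $\{1,\dots,d\}$.

Legal slicings $c,c'$ with the same key have a legal pointwise minimum with that key. To see this, note that every slice of the minimum is contained in the union of the corresponding slices of $c$ and $c'$. This settles the odd slices and the empty even slices.

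Now let slice $2j$ be $\{e\}$ in $c$ and $\{e'\}$ in $c'$. The case $e=e'$ is immediate. Otherwise the two events belong to one thread, and we may assume $e<e'$. Then $c'(e)<2j<c(e')$, so slice $2j$ of the minimum is $\{e'\}$.

Each attainable key therefore has a least legal slicing. Whether an extension is legal depends only on the key, the new label and the chosen slice. So the proof of Theorem 5.9 applies with keys in place of values.

We store at most $2^d$ slicings, each with $2d$ clocks. Each has at most $2d+1$ extensions. Extensions with the same key are merged by taking componentwise maxima of their clocks, at a cost of $O(dk)$ each. The total is $O(2^dd^2k)$ operations per event. ∎
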